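\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\df}{\operatorname{df}}

\title{A Donoho--Tanner Phase Transition for Variance Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tuning the LASSO calls for an estimate of the noise variance. We ask when, for one fixed $n\times p$ design, the variance can be estimated consistently for all $s$-sparse signals. For a typical Gaussian matrix with $p/n$ a large constant, we show that there is a phase transition at $n=(2e+o(1))\,s\log(p/n)$. This is the strong Donoho--Tanner threshold for $\ell_1$ minimization, but here it limits every estimator, whatever its running time. Above the threshold sparsity we construct sparse signals which, once noise is added, are close in total variation to pure noise of larger variance. Below it we construct a consistent estimator, which needs only a restricted eigenvalue condition and a bounded operator norm. The same constant governs signal detection with unknown variance, where a test using one matrix-vector product attains it.
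\end{abstract}

\section{Introduction}

The penalty in the LASSO \cite{Tib96} should scale with the noise level, and the noise level is rarely known. Many estimators of it have been proposed; see \cite{RTF16,GHV12} for surveys. Kennedy and Ward \cite{KW18} gave a very fast one, built from window averages of the squared entries of $X^\top y$. Their guarantee has the form customary in compressed sensing: once the design satisfies the Restricted Isometry Property, the bound holds for every sparse signal. The sparsity up to which $\ell_1$ minimization has a guarantee of this form was studied by Donoho and Tanner \cite{Don06,DT09}. We ask the same question for the variance.

The standard fixed-design results \cite{BCW11,FGH12,SZ12} give consistency when $s\log p=o(n)$. In the other direction, Verzelen \cite{Ver12} (see \cite[Proposition 2.3]{GHV12}) proved a lower bound of order $s\log(p/s)/n$ when $s\le p^{1/3}$, and related bounds for detection appear in \cite{ITV10}. For $p$ comparable to $n$ these results do not reach the compressed sensing scale $n\asymp s\log(p/n)$. Inconsistency for fixed designs is also known when the signal is dense \cite{VG18}.

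What is known at the compressed sensing scale suggests that there should be no threshold there at all. For an orthonormal design the variance is consistently estimable for every $s<n/2$ \cite{CCNT21,KG24}. For a Gaussian design drawn \emph{independently of the signal}, Dicker's estimator \cite{Dic14} is $\sqrt n$-consistent at bounded signal-to-noise ratio with no sparsity at all; see also \cite{BEM13}. Finally, exhaustive search recovers every $s$-sparse signal stably from a Gaussian design as long as $s/n$ stays below $1/2$, by the restricted singular value bounds of \cite{BCT11}.

\subsection{Our Contribution}

We show that there is a threshold, and we locate it.
\begin{itemize}
\item If $2e\,s\log(p/n)$ exceeds $n$ by a fixed factor and $p/n$ is large, then on a typical Gaussian design no estimator of the variance is uniformly consistent (Theorem \ref{thm:lower}). This is our main result. It holds at sparsity levels far below those at which the signal itself stops being identifiable.
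\item Below the strong Donoho--Tanner curve a uniformly consistent estimator exists (Theorem \ref{thm:upper} and Corollary \ref{cor:DT}). The two bounds match, including the constant $2e$, as $n/p\to0$ (Theorem \ref{thm:main}).
\item Telling a sparse signal from noise of unknown variance has the same threshold, and a single pass over the design reaches it (Theorem \ref{thm:test}).
\end{itemize}
So a constant that came from the analysis of one convex program is also an information-theoretic limit for the noise level. We credit the techniques we borrow where they are used.

\subsection{Notation}

We write $\|\cdot\|$ for Euclidean and operator norms, $\hat v=v/\|v\|$, and $\Pi_V$ for the orthogonal projection onto $V$. The subscripts in $X_S$ and $v_S$ restrict columns and coordinates. The letter $g$ denotes a standard Gaussian vector, and a \emph{Gaussian matrix} has i.i.d.\ $\cN(0,1)$ entries. The measure $du$ is the uniform probability measure on the unit sphere of $\R^n$. We put $\cI(\kappa)=\kappa-1-\log\kappa$.

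\section{Problem Statement}

We observe
\[
y=X\beta+\sigma g ,
\]
where $X\in\R^{n\times p}$ is known, $\beta$ is $s$-sparse and $\sigma>0$. The minimax risk of the design is
\[
R(X,s)=\inf_{\widehat\sigma}\ \sup_{\|\beta\|_0\le s,\ \sigma>0}\ \E\min\Big\{1,\Big|\frac{\widehat\sigma^2}{\sigma^2}-1\Big|\Big\}.
\]
The estimator may be randomized and may depend on $X$ and $s$. The matrix $X$ is held fixed in the expectation, and rescaling it does not change $R(X,s)$.

Let $\rho_S(\delta)$ be the strong threshold of Donoho and Tanner for the cross-polytope. We use two facts about it \cite{Don06}, \cite[Section 1.3.2 and Theorem 1.5]{DT09}. First, if $X$ is Gaussian, $n/p\to\delta\in(0,1)$ and $\rho<\rho_S(\delta)$, then with probability tending to one
\begin{equation}\label{eq:nsp}
\|w_S\|_1\le\|w_{S^c}\|_1\qquad\text{for all }w\in\ker X,\ |S|\le\rho n .
\end{equation}
This is the null space form of neighborliness. Second,
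\begin{equation}\label{eq:2e}
\rho_S(\delta)\sim\frac1{2e\log(1/\delta)}\qquad(\delta\to0).
\end{equation}

\begin{theorem}\label{thm:main}
For every $\gamma\in(0,1)$ there is $\delta_0>0$ with the following property. Let $X$ be Gaussian, with $n\to\infty$ and $n/p\to\delta\in(0,\delta_0)$.
\begin{enumerate}
\item[(i)] If $2e\,s\log(p/n)\le(1-\gamma)n$, then $R(X,s)\to0$ in probability.
\item[(ii)] If $2e\,s\log(p/n)\ge(1+\gamma)n$, then for each $\alpha>0$ there is $c=c(\alpha,\gamma)>0$ such that, for all large $n$, we have $R(X,s)\ge c$ with probability at least $1-\alpha$.
\end{enumerate}
\end{theorem}

Part (i) follows from Corollary \ref{cor:DT} and \eqref{eq:2e}. Part (ii) follows from Theorem \ref{thm:lower}.

\section{Variance Estimation -- Below the Threshold}

We use the restricted eigenvalue condition of \cite{BRT09}, with a cone of any aperture larger than one. Say that $X$ satisfies $\mathrm{RE}(s,K)$ if $\|X\|\le1$ and
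\[
\|v\|\le K\|Xv\|\quad\text{whenever}\quad\|v_{S^c}\|_1\le(1+1/K)\|v_S\|_1\ \text{ for some }|S|\le s .
\]

To test a candidate noise level $a\le\sigma$, divide the data by $a$, so that the candidate becomes $1$. We may then write $y=\mu+g$ with $\mu=X\beta+\tau g'$ and $\tau^2=\sigma^2-1$. The candidate is correct exactly when $\mu$ has a sparse representation. If we could see $\mu$, we would check this by iterative soft thresholding,
\begin{equation}\label{eq:ista}
b^{i+1}(\mu)=\operatorname{soft}_\lambda\big(b^i(\mu)+X^\top(\mu-Xb^i(\mu))\big),
\end{equation}
started at a fixed vector $b^0$. After $T$ steps we would count the coefficients and residuals that are not small:
\begin{equation}\label{eq:df}
w(\mu)=\big(b^T(\mu),\ \mu-Xb^T(\mu)\big),\qquad
\df(\mu)=\frac1n\sum_{j=1}^{p+n}\min\{1,|w_j(\mu)|/\vartheta\}.
\end{equation}
We cannot see $\mu$, and we cannot estimate it consistently. Proposition \ref{prop:closure} shows that we can nevertheless estimate $\df(\mu)$. The constants $\lambda,T,\vartheta,\tau_0,c_0$ and the statistic $\widehat\df$ are specified in Appendix \ref{app:upper}.

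\begin{algorithm}[H]
\caption{Variance Estimator -- Restricted Eigenvalue Design}\label{alg:est}
\begin{algorithmic}[1]
\State Compute $\tilde\sigma=n^{-1/2}\min_{\|b\|_0\le s}\|y-Xb\|$ and draw $\xi\sim\cN(0,I_n)$.
\State For each $a\in[\tilde\sigma/4,\tilde\sigma/c_0]$ with $a^2\in(1+\tau_0^2)^{\mathbb Z}$, let $b^0$ be the best $s$-sparse fit to $y/a+\xi$, and accept $a$ if $\widehat\df(y/a-\xi)\le0.7$.
\State Return the smallest accepted $a$, or $\tilde\sigma$ if there is none.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For every $K\ge2$ and $\alpha>0$ there is $n_0$ such that the following holds. If $n\ge n_0$, $2s\le n\le p\le Ks$ and $X$ satisfies $\mathrm{RE}(s,K)$, then $R(X,s)\le\alpha$, and Algorithm \ref{alg:est} achieves this bound.
\end{theorem}

No bound on $\|\beta\|$ is assumed. Kennedy and Ward asked for an efficient estimator under the restricted eigenvalue condition. Theorem \ref{thm:upper} gives consistency under that condition at linear sparsity, but we make no claim about speed or about the size of $n_0$.

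\begin{corollary}\label{cor:DT}
Let $X$ be Gaussian, $n/p\to\delta\in(0,1)$ and $\limsup s/n<\rho_S(\delta)$. Then $R(X,s)\to0$ in probability.
\end{corollary}

If we only want to know whether $y$ is pure noise, then the vector $X^\top y$ used in \cite{KW18} is enough. Let $H_i$ be the monic Hermite polynomials for the standard Gaussian weight.

\begin{algorithm}[H]
\caption{Single-Pass Test -- Gaussian Design}\label{alg:test}
\begin{algorithmic}[1]
\State Compute $z=X^\top y/\|y\|$ and $q=\lceil\log(p/n)\rceil$.
\State Declare a signal if $\|z\|_\infty>\log n$ or $\max_{1\le i\le2q}\big|\frac1p\sum_jH_i(z_j)\big|>n^{-1/4}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:test}
Fix $\gamma\in(0,1)$ and $\tau>0$. Suppose that $p/n\to\infty$, $\log(p/n)=o(\log n/\log\log n)$ and $2e\,s\log(p/n)\le(1-\gamma)n$. With probability tending to one, a Gaussian $X$ has the following property. Algorithm \ref{alg:test} declares a signal with probability $o(1)$ when $\beta=0$. It does so with probability $1-o(1)$, uniformly in $(\beta,\sigma)$, when $\beta$ is $s$-sparse and $\|X\beta\|\ge\tau\sigma\sqrt n$.
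\end{theorem}

\section{Variance Estimation -- Above the Threshold}

Above the threshold, sparse signals can imitate white noise for an observer who knows $X$. This part does not require $p$ to be proportional to $n$.

\begin{theorem}\label{thm:lower}
For every $\gamma>0$ there is $C\ge1$ such that the following holds whenever
\[
p\ge Cn,\qquad n\ge C\log(p/n),\qquad 2e\,s\log(p/n)\ge(1+\gamma)n .
\]
Let $X$ be Gaussian and $x\ge1$. With probability at least $1-e^{-x^2/2}$ there is a distribution $\pi_X$ on $s$-sparse vectors such that, for $\beta\sim\pi_X$ independent of $g$ and with $X$ held fixed,
\begin{equation}\label{eq:tv}
d_{\mathrm{TV}}\Big(\operatorname{Law}(\tau X\beta+g),\ \cN\big(0,(1+\tau^2)I_n\big)\Big)\le Cx\tau\qquad\text{for all }\tau>0,
\end{equation}
and $\E\big|\|X\beta\|-\sqrt n\big|\le Cx$. In particular $R(X,s)\ge1/(32C^2x^2)$.
\end{theorem}

The right side of \eqref{eq:tv} does not depend on the dimension. Taking $\tau$ to be a small constant shows that the constant $2e$ in Theorem \ref{thm:test} cannot be improved by any test.

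Here is where the constant comes from. Given a random unit vector $u$, about $n$ columns of $X$ have inner product with $u$ near $t=\sqrt{2\log(p/n)}$. Suppose that $k$ of them add up to a multiple of $u$. Their sum then has squared length $t^2k^2=\kappa nk$, where $\kappa=kt^2/n$, whereas a typical sum of $k$ columns has squared length $nk$. There are about $e^{\kappa n/2}$ sets of $k$ columns, and for $\kappa<1$ each has such a short sum with probability about $e^{-\cI(\kappa)n/2}$. The product is $(e\kappa)^{n/2}$, so candidates should be plentiful when $\kappa>1/e$.

The difficulty is to weight the candidates so that no statistic notices them. For each $u$ we plant a sparse near-dependence, modulo $u$, among the columns correlated with $u$. Two features of the construction make it work. The planted vector is an unbiased rounding of a dense vector that lies \emph{exactly} in the relevant kernel, so the perturbation of $X$ is centered. Also, the plantings for two directions interact only through the few columns correlated with both, and on those columns each planting is almost invisible.

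\begin{remark}
(Related techniques.) Imitating an output distribution with a codebook is the resolvability problem of \cite{HV93}, and second moment calculations for sparse Gaussian codebooks appear in \cite{VJT14}. Planting a sparse near-null vector through a negatively spiked Wishart model was used in \cite{DKWB21}, following \cite{BKW20}, to give evidence of \emph{computational} hardness. Centering a second moment calculation at a vector that depends on the disorder is an idea from spin glasses \cite{Bol19,DS19}. Some dependence of $\pi_X$ on $X$ is unavoidable when $p=o(n^2)$, since otherwise the estimator of \cite{Dic14} would separate the two laws in \eqref{eq:tv}.
\end{remark}

\section{Future Work}

Our two bounds meet only as $\delta\to0$, and the estimator below the threshold is not practical. This leaves the following questions.
\begin{itemize}
\item Find the threshold for each fixed $\delta$. We do not claim that it equals $\rho_S(\delta)$.
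\item Decide whether Theorem \ref{thm:lower} holds for Bernoulli or partial Fourier designs. Our proof uses rotation invariance throughout.
\end{itemize}

\appendix

\section{Proof Ingredients}

We use Gaussian concentration, isoperimetry and the Poincar\'e inequality without comment. The first two propositions serve the lower bound, and the third serves the upper bound.

\begin{proposition}\label{prop:pair}
Let $Z,Z'$ be jointly Gaussian standard vectors in $\R^n$ with $\E ZZ'^\top=rI$, and let $0<\kappa<1$. Then
\[
\P\big(\|Z\|^2+\|Z'\|^2\le2\kappa n\big)\le\exp\big(-\tfrac n2(2-|r|)\,\cI(\kappa)\big).
\]
\end{proposition}

\begin{proof}
We may take $r\ge0$. Put $\lambda_0=1/\kappa-1$, $\lambda=\lambda_0/(1+r)$ and $x=(1-r)/(1+r)$. We have
\[
\E e^{-\lambda(\|Z\|^2+\|Z'\|^2)/2}=\big[(1+\lambda_0)(1+\lambda_0x)\big]^{-n/2}.
\]
By Markov's inequality the probability is at most $\exp(-\frac n2(\cI(\kappa)+h(x)))$, where $h(x)=\log(1+\lambda_0x)-(1-\kappa)x$. Now $h(0)=0$, $h(1)=\cI(\kappa)$, and
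\[
\frac{h'(x)}{1-x}=\frac{\lambda_0^2}{(1+\lambda_0)(1+\lambda_0x)}
\]
is decreasing. So $h$ is a concave function of $x(2-x)$ on $[0,1]$. This gives $h(x)\ge x(2-x)\cI(\kappa)\ge\frac{2x}{1+x}\cI(\kappa)=(1-r)\cI(\kappa)$.
\end{proof}

\begin{proposition}\label{prop:kernel}
Let $G$ be a $d\times N$ Gaussian matrix with $2\le d\le N-2$, and fix $a\in\R^N\setminus\{0\}$. Put $m=\Pi_{\ker G}\,a$, $h=a-m$, $F=\{m,h\}^\perp$ and $U=G(F)$. Let $\Gamma:F\to U$ be the restriction of $G$. Almost surely $\dim F=N-2$ and $\dim U=d-1$. Given $(m,U,G\hat h)$, the law of $\Gamma$ has density proportional to $\det(\Gamma\Gamma^\top)$ with respect to the standard Gaussian law on linear maps $F\to U$.
\end{proposition}

\begin{proof}
Write $G=BV^\top$, where the columns of $V$ are a measurably chosen orthonormal basis of the row space $E$, and $B$ is $d\times d$. The linear Blaschke--Petkantschin formula \cite[Theorem 7.2.1]{SW08} says that Lebesgue measure factors as $dG=c\,|\det B|^{N-d}\,dB\,dE$, with $dE$ uniform. So $E$ is uniform, and $B$ is independent of it with density proportional to $|\det B|^{N-d}e^{-\|B\|_F^2/2}$.

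Since $h=\Pi_Ea$, we have $E=\R h\oplus E'$ with $E'\subset F$. By rotation invariance, $E'$ is a uniform $(d-1)$-dimensional subspace of $F$ given $m$. Take $\hat h$ as the first column of $V$. Then $B=(G\hat h,B_2)$, where $B_2$ has column space $U$. Let $B'$ be the square matrix that expresses $B_2$ in an orthonormal basis of $U$. The same formula, applied to $B_2^\top$, gives $dB_2=c\,|\det B'|\,dB'\,dU$. Also $|\det B|=\|\Pi_{U^\perp}G\hat h\|\,|\det B'|$.

Hence, given $(E,U,G\hat h)$, the matrix $B'$ has density proportional to $|\det B'|^{N-d+1}e^{-\|B'\|_F^2/2}$. A standard Gaussian map $F\to U$ has the same description, with exponent $(N-2)-(d-1)$. The ratio of the densities is proportional to $|\det B'|^2=\det(\Gamma\Gamma^\top)$.
\end{proof}

Let $P_tf(\mu)=\E f(\mu+\sqrt t\,g)$. A \emph{profile} is a nondecreasing sequence $\Lambda=(\Lambda_0,\Lambda_1,\dots)$ of positive numbers. Consider a map $f:\R^n\to(\R^r)^d$ with blocks $f_j\in\R^r$. We call it \emph{$\Lambda$-deconvolvable} if there are maps $f^{(i)}$ with
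\[
f^{(0)}=f,\qquad P_1f^{(i+1)}=f^{(i)},\qquad\Lip f^{(i)}\le\Lambda_i ,
\]
where Lipschitz constants refer to Euclidean norms. Thus $f^{(i)}$ is an unbiased estimator of $f$ at noise variance $i$. Such maps are smooth. Affine maps are deconvolvable. So are sums, stacks, translates and linear images of deconvolvable maps, and the maps $f^{(i)}$ themselves, with the evident profiles.

Call $\Phi:\R^r\to\R$ \emph{band-limited} if there is $B$ with $|\partial^\nu\Phi|\le B^{1+|\nu|}$ for all multi-indices $\nu$. This class is closed under sums, products and derivatives. We write $\Phi(f)$ for the map with coordinates $\Phi(f_j)$.

\begin{proposition}\label{prop:closure}
Given a band-limited $\Phi$, a profile $\Lambda$ and $\eps>0$, there is a profile $\Lambda'$ with the following property. For all $n,d$ and every $\Lambda$-deconvolvable $f$, there is a $\Lambda'$-deconvolvable $h:\R^n\to\R^d$ with $\sup_{\mu,j}|h_j(\mu)-\Phi(f_j(\mu))|\le\eps$. The same holds for every bounded Lipschitz $\Phi:\R\to\R$.
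\end{proposition}

The proof combines unbiased Taylor expansion around a pilot estimate, as in \cite{Nem00}, with a Mittag-Leffler limiting argument.

\begin{proof}
The last sentence follows from the rest, since convolution with a narrow Schwartz kernel of compact spectrum approximates a bounded Lipschitz function uniformly by a band-limited one. For maps $F:\R^n\to\R^d$ put $\|F\|_*=\sup_{\mu,j}|F_j(\mu)|+\Lip F$. Translation and averaging do not increase this norm.

We use one estimate twice. Let $V$ be a random smooth $L$-Lipschitz map whose values have all moments, and let $\Delta$ be smooth with polynomially bounded gradient. Differentiating under the expectation and applying Cauchy--Schwarz in each block gives
\begin{equation}\label{eq:star}
\|\E\Delta(V)\|_*\le\sup_{\mu,j}\E|\Delta(V_j(\mu))|+L\sup_{\mu,j}\big(\E\|\nabla\Delta(V_j(\mu))\|^2\big)^{1/2}.
\end{equation}

\emph{Undoing one unit of noise.} Fix an integer $q$, and put $t_0=2$ and $t_1=\dots=t_q=2q$. Since $\sum1/t_i=1$, the matrix $\operatorname{diag}(t_i)-\one\one^\top$ is positive semidefinite. So there are Gaussian vectors $\xi_0,\dots,\xi_q$, independent of $g$, such that the vectors $g+\xi_i\sim\cN(0,t_iI)$ are independent. Define the random map
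\[
f^1(y)=\big(f^{(t_i)}(y+\xi_i)\big)_{i=0}^q .
\]
It is deconvolvable, with a profile depending only on $\Lambda$ and $q$. At $y=\mu+g$, its $j$th block consists of independent vectors $Y_0,\dots,Y_q\in\R^r$, each with mean $x=f_j(\mu)$. Put
\[
\Psi(Y_0,\dots,Y_q)=\sum_{i=0}^q\frac1{i!}\nabla^i\Phi(Y_0)[Y_1-Y_0,\dots,Y_i-Y_0].
\]
Its average over $Y_1,\dots,Y_q$ is the Taylor polynomial of $\Phi$ of degree $q$ about $Y_0$, evaluated at $x$. Write this average as $\Phi(x)+\Delta(Y_0,x)$. With $v=B\|x-Y_0\|_1$ we have $|\Delta|\le Bv^{q+1}/(q+1)!$. Each first partial derivative of $\Delta$ is at most $B^2v^q/q!$ in absolute value. For derivatives in $x$ this is Taylor's theorem, and for derivatives in $Y_0$ the sum telescopes.

By Gaussian concentration $(\E v^m)^{1/m}\le C\sqrt m$, where $C$ depends on $B,r,\Lambda_2$ but \emph{not on $q$}. Apply \eqref{eq:star} to the map $\mu\mapsto(f^{(2)}(\mu+g+\xi_0),f(\mu))$, whose Lipschitz constant is also free of $q$. For large $q$ we get $\|P_1\E\Psi(f^1)-\Phi(f)\|_*\le\eps/4$.

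Fix this $q$. In the multilinear arguments of $\Psi$, replace each coordinate $z$ of each $Y_i-Y_0$ by $M\sin(z/M)$. The result is a band-limited function $\Phi_1$. Both $\Phi_1-\Psi$ and its gradient are bounded by $CM^{-2}(1+\sum_i\|Y_i-Y_0\|)^{q+2}$. The moments of $Y_i-Y_0$ are bounded uniformly in $\mu$ and $j$. So \eqref{eq:star} gives, for large $M$,
\[
\|P_1\E\Phi_1(f^1)-\Phi(f)\|_*\le\eps/2 .
\]
The choices of $q$ and $M$ depend only on $(\Phi,\Lambda,\eps)$.

\emph{Iterating.} Apply this step to $\Phi_1$ and each realization of $f^1$ with half the tolerance, and continue. We obtain maps $F_0=\Phi(f)$ and $F_i=\E\Phi_i(f^i)$ with $\|P_1F_{i+1}-F_i\|_*\le2^{-i-1}\eps$. Each $\Lip F_i$ is bounded in terms of $(\Phi,\Lambda,\eps,i)$. Therefore $h^{(i)}=\lim_{l\to\infty}P_lF_{i+l}$ exists in the norm $\|\cdot\|_*$. It satisfies $\|h^{(i)}-F_i\|_*\le\eps$ and $P_1h^{(i+1)}=h^{(i)}$. Take $h=h^{(0)}$.
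\end{proof}

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Assume $\alpha\le1/2$. Here $C$ depends only on $K$. ``With high probability'' means with probability tending to one as $n\to\infty$, uniformly in $X,\beta,\sigma$.

\emph{A crude estimate.} Let $\mathcal V$ be the union of all spans of at most $0.9n$ columns of $[X,I_n]$. There are at most $2^{(K+1)n}$ such spans, and each has codimension at least $0.1n$. The Gaussian small ball bound and a union bound give $c_0=c_0(K)\in(0,1)$ such that
\begin{equation}\label{eq:ball}
\P\big(\operatorname{dist}(\mu_0+\tau g,\mathcal V)\le c_0\tau\sqrt n\big)\le e^{-n}\qquad\text{for all }\mu_0\in\R^n,\ \tau>0 .
\end{equation}
In particular $c_0\sigma\le\tilde\sigma\le2\sigma$ with high probability.

Fix a candidate $a\in[c_0\sigma/4,\sigma]$ and rescale so that $a=1$. Write $y=\mu+g$, with $\mu=X\beta+\tau g'$ and $\tau^2=\sigma^2-1$. Given $\mu$, the vectors $y\pm\xi$ are independent $\cN(\mu,2I)$. Every $2s$-sparse vector lies in the cone of $\mathrm{RE}(s,K)$, so with high probability
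\[
\|b^0-\beta\|\le2K\|y+\xi-X\beta\|\le C\sqrt n .
\]

\emph{Candidates that are too small.} We have $[X,I_n]\,w(\mu)=\mu$. If $\df(\mu)\le0.9$, then at most $0.9n$ entries of $w(\mu)$ exceed $\vartheta$ in size, and so $\operatorname{dist}(\mu,\mathcal V)\le2\vartheta\sqrt{Kn}$. Take $\vartheta=c_0\alpha/(2\sqrt K)$. By \eqref{eq:ball}, if $\tau\ge\alpha$ then $\df(\mu)>0.9$ with high probability.

\emph{Candidates that are nearly right.} Let $Q(b)=\frac12\|X\beta-Xb\|^2+\lambda\|b\|_1$. The iteration \eqref{eq:ista} with input $X\beta$ satisfies $Q(b^T)\le Q(\beta)+\|b^0-\beta\|^2/(2T)$. This is \cite[Theorem 3.1]{BT09}, whose proof allows any comparison point. Choose $T=T(K,\lambda)$ so that the last term is at most $\lambda^2n$. Then $v=b^T(X\beta)-\beta$ obeys
\[
\tfrac12\|Xv\|^2+\lambda\|v_{S^c}\|_1\le\lambda\|v_S\|_1+\lambda^2n
\]
for $S=\operatorname{supp}\beta$. It therefore does so for the set $S$ of the $s$ largest entries of $v$, which we now use.

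If $\|v_S\|_1\ge K\lambda n$, then $v$ lies in the cone, and $\|v\|^2/(2K^2)\le2\lambda\sqrt s\|v\|$. Otherwise $\|v\|_1\le C\lambda n$ and $\|Xv\|\le C\lambda\sqrt n$. In that case we use $\|v_{S^c}\|\le\|v\|_1/\sqrt s$ and $\|v_S\|\le K(\|Xv\|+\|v_{S^c}\|)$. In both cases $\|v\|\le C\lambda\sqrt n$.

The map $\mu\mapsto b^T(\mu)$ is $T$-Lipschitz. So if $\tau\le\tau_0$, then with high probability $\|w(\mu)-(\beta,0)\|\le C(\lambda+T\tau_0)\sqrt n$, and
\[
\df(\mu)\le s/n+C(\lambda+T\tau_0)/\vartheta\le0.6 .
\]
For the last inequality we choose first $\lambda$ and then $\tau_0<\alpha$ small.

\emph{Estimating $\df$.} Soft thresholding is the identity minus a bounded Lipschitz function, and each step of \eqref{eq:ista} is nonexpansive in $b^i$. Apply Proposition \ref{prop:closure} once for each step, and once more for the function in \eqref{eq:df}. This yields a deconvolvable $h:\R^n\to\R^{p+n}$ with $|\frac1n\sum_jh_j(\mu)-\df(\mu)|\le0.05$ for all $\mu$. Its profile depends only on $K$ and $\alpha$, because $b^0$ enters as a constant map.

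Put $\widehat\df=\frac1n\sum_jh^{(2)}_j$, which is $O(n^{-1/2})$-Lipschitz. Given $\mu$ and $b^0$, the variable $\widehat\df(y-\xi)$ has mean $\frac1n\sum_jh_j(\mu)$ and variance $O(1/n)$. So it is within $0.1$ of $\df(\mu)$ with high probability.

\emph{Conclusion.} The number of grid points in $[c_0\sigma/4,\sigma]$ is bounded in terms of $K$ and $\alpha$. With high probability the largest of them is examined and accepted, and all those with $a^2\le\sigma^2/(1+\alpha^2)$ are rejected. Then $|\widehat\sigma^2/\sigma^2-1|\le\alpha^2$. The risk is at most $\alpha^2+o(1)$. \qed

\subsection{Proof of Corollary \ref{cor:DT}}

Since $R(X,s)$ increases with $s$, we may take $s=\lfloor\rho n\rfloor$ with $0<\rho<\rho'<\rho_S(\delta)$. Put $s'=\lfloor\rho'n\rfloor$ and normalize $\|X\|=1$. With probability tending to one, \eqref{eq:nsp} holds at level $s'$, which forces $2s\le n$. Also the nonzero singular values of $X$ are bounded below, and $\|w\|_1\ge c\sqrt p\|w\|$ on $\ker X$ by Kashin's theorem; see \cite[Chapters 9 and 10]{FR13}.

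Let $w\in\ker X$. By \eqref{eq:nsp}, its $s'$th largest entry is at least $\|w\|_1/(2p)$ in size. So for $|S|\le s$ we have $\|w_S\|_1\le(\frac12-c_1)\|w\|_1$, with a constant $c_1\in(0,\frac12)$. Hence $\|w_{S^c}\|_1-(1+c_1)\|w_S\|_1\ge c_1\|w\|_1$.

Now suppose $\|v_{S^c}\|_1\le(1+c_1)\|v_S\|_1$, and write $v=w+w'$ with $w\in\ker X$ and $w'\perp\ker X$. Then $c_1\|w\|_1\le2\|w'\|_1\le2\sqrt p\|w'\|$, so $\|v\|\le C\|w'\|\le C'\|Xv\|$. Thus $\mathrm{RE}(s,K)$ holds for a constant $K$, and Theorem \ref{thm:upper} applies. \qed

\subsection{Proof of Theorem \ref{thm:test}}

Put $\ell=\log(p/n)$, so that $(\log n)^{O(\ell)}=n^{o(1)}$. We may take $s=\lfloor(1-\gamma)n/(2e\ell)\rfloor$. If $\beta=0$, then $z$ is standard Gaussian under the joint law of $(X,y)$. The $i$th Hermite average has mean zero and variance $i!/p\le n^{-1+o(1)}$. So a signal is declared with joint probability $o(1)$, and Markov's inequality gives the claim for fixed $X$.

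For fixed $\eps$, the $s$-sparse unit vectors have an $\eps$-net, built support by support, of size $\exp((1-\gamma+o(1))n/(2e))$. Note that $\cI(1/e)=1/e$. By chi-square tail bounds there is $\kappa'>1/e$, independent of $\eps$, such that $\kappa'n\le\|Xv\|^2\le4n$ on the whole net with probability tending to one. For small $\eps$ it follows that $\|X\beta\|^2\ge(n/e)\|\beta\|^2$ for all $s$-sparse $\beta$. We may also assume that $\|X\|\le2\sqrt p$ and that every column has squared norm $n(1+O(n^{-1/3}))$.

Let $z^0=X^\top X\beta/\|X\beta\|$ and $S=\operatorname{supp}\beta$. Then $\|z^0_S\|\ge\langle z^0,\hat\beta\rangle\ge\sqrt{n/e}$. By Jensen's inequality,
\[
\frac1p\sum_j(z_j^0)^{2q}\ge\frac sp\Big(\frac n{es}\Big)^q\ge\frac{c\,e^{-\ell}}\ell\Big(\frac{2\ell}{1-\gamma}\Big)^q .
\]
The Gaussian moment $(2q-1)!!$ is $O(e^{-\ell}(2\ell)^q)$, which is of smaller order. The Hermite coefficients of $x^{2q}$ have total size $n^{o(1)}$. So $|\frac1p\sum_jH_i(z^0_j)|\ge n^{-o(1)}$ for some $1\le i\le2q$.

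Put $\varrho=\|X\beta\|/(\|X\beta\|^2+n\sigma^2)^{1/2}$, which is bounded below. We have $z=(1+O_P(n^{-1/2}))z'$, where $z'=\varrho z^0+\sqrt{1-\varrho^2}\,X^\top g/\sqrt n$. If $\|z^0\|_\infty>\log^2n$, the first criterion is met with probability $1-o(1)$. Otherwise $\E H_i(z_j')=\varrho^iH_i(z_j^0)+O(n^{-1/3+o(1)})$. By the Poincar\'e inequality, the variance of $\frac1p\sum_jH_i(z_j')$ is at most
\[
\frac{\|X\|^2}{np^2}\sum_j\E H_i'(z_j')^2\le n^{-1+o(1)} .
\]
Replacing $z'$ by $z$ changes the average by at most $n^{-1/2+o(1)}$, with probability $1-o(1)$. Since $\varrho^i\ge n^{-o(1)}$, the second criterion is met. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

We may assume $\gamma\le1/4$. Put $\kappa=(1+\gamma/2)/e$ and $\theta=10^{-5}$, and let $\eps>0$ be small in terms of $\gamma$. It suffices to prove the conclusion eventually along any sequence with $\ell=\log(p/n)\to\infty$ and $n/\ell\to\infty$, with a constant that depends only on $\gamma$. All limits refer to such a sequence. Constants $C,c$ may depend on $\gamma$ and $\eps$, while the constants in $O(\eps)$ are absolute.

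Define $t$ by $p\,\P(\cN(0,1)\ge t)=\ell n$, and put $k=\kappa n/t^2$ and $\varsigma=(\eps^3n)^{-1/2}$. Then
\[
t^2\sim2\ell,\qquad k\to\infty,\qquad k=o(n),\qquad k\log(p/k)\sim\kappa n/2,\qquad(1+\eps)k\le s .
\]
For a unit vector $u\in\R^n$ let
\begin{align*}
\mathcal B&=\Big\{\beta\in\mathbb Z^p:\ \sum_j\beta_j\ge(1-\eps)k,\ \ \|\beta\|^2\le(1+\eps)k\Big\},\\
\mathcal C(u)&=\Big\{y\in\R^n:\ |\langle y,u\rangle-tk|\le\eps tk,\ \ \|\Pi_{u^\perp}y\|\le(1+2\eps)\varsigma\sqrt{nk}\Big\}.
\end{align*}
Every $\beta\in\mathcal B$ is $s$-sparse, has $\|\beta\|^2\ge(1-\eps)k$, and satisfies
\begin{equation}\label{eq:binary}
\sum_{j:\,\beta_j\notin\{0,1\}}\beta_j^2\le2\sum_j(\beta_j^2-\beta_j)\le4\eps k .
\end{equation}
Since $tk=\sqrt{\kappa nk}$, the angle between $u$ and any $y\in\mathcal C(u)$ is at most $(1+O(\eps))\varsigma/\sqrt\kappa$.

We will construct random weights $L_u\ge0$ that vanish unless $X\beta\in\mathcal C(u)$ for some $\beta\in\mathcal B$. Steps 2--4 bound their first two moments, and Step 5 turns them into a prior.

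\paragraph{Step 1: the weights.}
Let $X'$ be an independent copy of $X$, and put $\tilde X=\sqrt{1-\eps^2}\,X+\eps X'$. Define
\[
A=A_u=\{j:(\tilde X^\top u)_j\ge t\},\qquad N=|A|,\qquad G=\Pi_{u^\perp}X_A .
\]
We identify $\R^A$ with the vectors in $\R^p$ supported on $A$. With probability $1-o(1)$ we have $\ell n/2\le N\le2\ell n$, and the definitions below are made on this event. Off it we set $L_u=0$ and $D=Y_\beta=1$.

Given $X^\top u$ and $X'^\top u$, the map $G:\R^A\to u^\perp$ is standard Gaussian. Apply Proposition \ref{prop:kernel} with $d=n-1$ and $a=(k/N)\one$ to obtain $m,h,F,U,\Gamma$. Put $M=\operatorname{span}(m,h)$. Let $\mathcal H_0$ be the $\sigma$-field generated by $X^\top u$, $X'^\top u$, the columns of $X$ and $X'$ outside $A$, and $(m,U,G\hat h)$.

For a standard Gaussian map $\Gamma$, the determinant $\det(\Gamma\Gamma^\top)$ is a product of independent $\chi^2_i$ variables, $N-n+1\le i\le N-2$. With products taken over this range, put
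\[
D=\frac{\prod_ii}{\det(\Gamma\Gamma^\top)},\qquad d\P^\circ=D\,d\P .
\]
By Proposition \ref{prop:kernel}, $\P^\circ$ is a probability measure that agrees with $\P$ on $\mathcal H_0$. Under $\P^\circ$ and given $\mathcal H_0$, the maps $\Gamma$ and $\Pi_{u^\perp}X_A'$ are independent and standard Gaussian. Moreover, since $n/N\to0$,
\begin{equation}\label{eq:D}
\E[D^3\mid\mathcal H_0]=\E^\circ[D^2\mid\mathcal H_0]=\prod_i\frac{i^2}{(i-2)(i-4)}\le2 .
\end{equation}

Next, round each $m_j$ independently to one of its two neighboring integers, without bias. Call the result $\beta$, and write $\E_\beta$ for the average over the rounding alone. Put
\[
\xi=\beta-m,\qquad\zeta=\Pi_F\beta=\Pi_F\xi,\qquad\psi=\sqrt{1-\varsigma^2}\,\hat\zeta,
\]
with $\psi=0$ if $\zeta=0$. For $\|b\|<1$, let $\varphi_b$ be the density of $\cN(0,I-bb^\top)$ with respect to $\cN(0,I)$. Let $g_1,\dots,g_{n-2}\in F$ be the rows of $\Gamma$ in any orthonormal basis of $U$. Define $Y_\beta=\prod_i\varphi_\psi(g_i)$. For $\zeta\neq0$ this is
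\[
Y_\beta=\varsigma^{-(n-2)}\exp\big(-\tfrac12(\varsigma^{-2}-1)\|\Gamma\hat\zeta\|^2\big).
\]

Let $\mathcal A$ be the event that $N$ is in the stated range and
\[
\beta\in\mathcal B,\qquad\|\Pi_M\xi\|^2\le100k/N,\qquad\|v\|_4\le3N^{-1/4}\|v\|\ \text{ for all }v\in M .
\]
It depends only on $(A,m,\beta)$. Put $L_*=(e\varsigma^2)^{-n/2}e^{\eps n}$ and $\mathcal T=\{DY_\beta\le L_*,\ X\beta\in\mathcal C(u)\}$. The weight is
\[
L_u=\E_\beta\big[DY_\beta\,1_{\mathcal A\cap\mathcal T}\big].
\]
It is a function of $A_u$ and $X_{A_u}$, and
\begin{equation}\label{eq:point}
L_u\le L_*\sum_{\beta\in\mathcal B}1\{X\beta\in\mathcal C(u)\}.
\end{equation}

\paragraph{Step 2: the first moment.}
We show that $\E L_u\ge1/2$. Let $\Q$ be the law of $(X,X',\beta)$ reweighted by $DY_\beta$, so that $\E L_u=\Q(\mathcal A\cap\mathcal T)$. The reweighting leaves the joint law of $\mathcal H_0$ and $\beta$ unchanged. Given these, the rows of $\Gamma$ are i.i.d.\ $\cN(0,I_F-\psi\psi^\top)$ under $\Q$.

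Given $N$, the ratio $\|h\|^2/\|a\|^2$ has mean $(n-1)/N\to0$. So $\|h\|_1=o_P(k)$, and both $\sum m_j$ and $\|m\|_1$ equal $(1+o_P(1))k$. Also $\|m\|^2\le k^2/N=o(k)$. The rounding satisfies
\[
\E_\beta|\beta_j|=|m_j|,\qquad\E_\beta\xi_j^2\le|m_j|,\qquad\E_\beta(\beta_j^2-|\beta_j|)\le m_j^2 ,
\]
and $\beta_j^2\ge|\beta_j|$. By Chebyshev's and Markov's inequalities, $\sum\beta_j$ and $\|\beta\|^2$ are $(1+o_P(1))k$. Thus $\beta\in\mathcal B$ with probability $1-o(1)$.

The plane $M$ is spanned by $\one$ and a uniform unit vector orthogonal to $\one$. The $\ell_4$ norm of that unit vector is $(3^{1/4}+o_P(1))N^{-1/4}$. So the $\ell_4$ condition in $\mathcal A$ holds with probability $1-o(1)$. When it holds, every unit $v\in M$ has
\[
\E_\beta\langle\xi,v\rangle^2\le\sum_j|m_j|v_j^2\le\|m\|\,\|v\|_4^2\le9k/N .
\]
Markov's inequality now gives $\Q(\mathcal A)\ge0.82-o(1)$. On $\mathcal A$ we have $\|\Pi_M\beta\|\le\|m\|+1=o(\sqrt k)$, and so
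\begin{equation}\label{eq:zeta}
k/2\le\|\zeta\|^2\le(1+\eps)k .
\end{equation}

It remains to show that $\Q(\mathcal A\setminus\mathcal T)\to0$. Under $\Q$, the restriction of $\Gamma$ to $F\cap\zeta^\perp$ is standard Gaussian. So the conditional mean of $D$ is at most $\prod_ii/(i-3)\le2$. Also $\|\Gamma\hat\zeta\|^2=(1+o_P(1))n\varsigma^2$. Together these give $DY_\beta\le L_*$ outside an event of probability $o(1)$.

Next, $Gm=0$ gives $\Pi_{u^\perp}X\beta=\Gamma\zeta+\langle\xi,\hat h\rangle G\hat h$. The vector $G\hat h$ has the same law under $\Q$ as under $\P$, where $\|G\|^2\le2N$ with probability $1-o(1)$. So on $\mathcal A$, outside an event of probability $o(1)$,
\[
\|\Pi_{u^\perp}X\beta\|\le(1+\eps)\varsigma\sqrt{nk}+\sqrt{200k}\le(1+2\eps)\varsigma\sqrt{nk},
\]
where we used $\varsigma\sqrt n=\eps^{-3/2}$. Finally, given $A$, the entries $(X^\top u)_j$ with $j\in A$ are i.i.d.\ and independent of $\beta$. They have mean $(\sqrt{1-\eps^2}+o(1))t$ and variance at most one. So $|\langle X\beta,u\rangle-tk|\le\eps tk$ with probability $1-o(1)$.

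\paragraph{Step 3: separated pairs.}
For unit vectors $u,u'$ put $J=A_u\cap A_{u'}$, and let
\[
\mathcal S=\{|\langle u,u'\rangle|\le1/10,\ |J|\le\theta k\}.
\]
We show that
\begin{equation}\label{eq:far}
\E[L_uL_{u'}1_{\mathcal S}]\le C .
\end{equation}
Fix $u,u'$ with $|\langle u,u'\rangle|\le1/10$. An index in $J$ must have $(\tilde X^\top(u+u'))_j\ge2t$, which has probability at most $e^{-t^2/1.1}$. For $j\ge j_0:=k^2/(240n)$ we have $\log(ep/j)\le(\frac12+o(1))t^2$. Therefore
\begin{equation}\label{eq:J}
\P(|J|\ge j)\le(ep/j)^je^{-jt^2/1.1}\le e^{-jt^2/3}\qquad(j\ge j_0).
\end{equation}

\emph{Reduction to the shared columns.} Let $\mathcal G$ be generated by $\tilde X^\top u$, $\tilde X^\top u'$ and $X_J$. Given $\mathcal G$, the columns of $X$ in $A_u\setminus J$ are independent of those in $A_{u'}\setminus J$. So $L_u$ and $L_{u'}$ are conditionally independent. By Cauchy--Schwarz and symmetry,
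\[
\E[L_uL_{u'}1_{\mathcal S}]\le\E\big[1_{\mathcal S}\,\E(L_u\mid\mathcal G)^2\big].
\]
Put $W=\Pi_F\R^J$. Let $\mathcal H_1$ be generated by $\mathcal H_0$ and $\tilde X^\top u'$, and let $\mathcal H$ be generated by $\mathcal H_1$ and $\Gamma\Pi_W$. (When $N$ is out of range, take $\mathcal H$ to reveal everything.) Then $J$ and $W$ are $\mathcal H_1$-measurable. The $j$th column of $G$ is $\Gamma\Pi_Fe_j+\hat h_jG\hat h$, so $\mathcal G\subset\mathcal H$.

By Bayes' rule $\E(L_u\mid\mathcal H)\le\bar D\bar Y$, where
\[
\bar D=\E(D\mid\mathcal H),\qquad\bar Y=\E^\circ\big(\E_\beta[1_{\mathcal A}Y_\beta]\ \big|\ \mathcal H\big).
\]
Jensen's inequality, Cauchy--Schwarz and \eqref{eq:D} give
\begin{equation}\label{eq:four}
\E[L_uL_{u'}1_{\mathcal S}]\le\E[1_{\mathcal S}\bar D^2\bar Y^2]\le(\E\bar D^3)^{1/2}\big(\E[1_{\mathcal S}\bar D\bar Y^4]\big)^{1/2}\le\big(2\,\E^\circ[1_{\mathcal S}\bar Y^4]\big)^{1/2}.
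\end{equation}

\emph{The spike is short on $W$.} Work on $\mathcal A\cap\mathcal S$. For $v\in M$ we have $\|v_J\|^2\le\sqrt{|J|}\,\|v\|_4^2\le\frac12\|v\|^2$. Hence $\|\Pi_Fv\|^2\ge\frac12\|v\|^2$ for $v\in\R^J$. Since $\zeta\in F$ and $\|\zeta\|_\infty\le\|\xi\|_\infty+\|\Pi_M\xi\|\le2$, this and \eqref{eq:zeta} give
\begin{equation}\label{eq:short}
\|\Pi_W\xi\|^2=\|\Pi_W\zeta\|^2\le2\|\zeta_J\|^2\le8|J|,\qquad\|\Pi_W\hat\zeta\|^2\le16\theta .
\end{equation}

\emph{Integrating out the other columns.} Choose the basis of $U$ so that $\Pi_Uu'$ is a multiple of its first vector. Given $\mathcal H_0$, observing $\tilde X^\top u'$ amounts to observing $bg_1+\eps g'$. Here $b$ is a known scalar with $b^2\le1-\eps^2$, and $g'$ is an independent standard Gaussian vector in $\R^A$.

So under $\P^\circ$ and given $\mathcal H_1$, the rows of $\Gamma$ are independent. The rows $g_2,\dots,g_{n-2}$ are standard, and $g_1$ is Gaussian with covariance $\frac{\eps^2}{\eps^2+b^2}I_F\succeq\eps^2I_F$. By \eqref{eq:short}, the variable $\langle g_1,\hat\zeta\rangle$ still has variance at least $\eps^2/2$ given $\mathcal H$. As a function of this variable, $\varphi_\psi(g_1)$ has Lebesgue integral $\sqrt{2\pi/(1-\varsigma^2)}$. Its conditional mean is therefore at most $2/\eps$. For $i\ge2$, the conditional mean of $\varphi_\psi(g_i)$ is $\varphi_{\Pi_W\psi}(g_i)$. Thus, on $\mathcal S$,
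\begin{equation}\label{eq:Ybar}
\bar Y\le\frac2\eps\,\E_\beta\Big[1_{\mathcal A}\prod_{i\ge2}\varphi_{\Pi_W\psi}(g_i)\Big].
\end{equation}

\emph{The fourth moment.} Let $b_1,\dots,b_4$ have squared norms at most $16\theta$, and let $B$ be their Gram matrix with the diagonal set to zero. A Gaussian integral gives
\[
\E\prod_{l=1}^4\varphi_{b_l}(g)=\det(I+B)^{-1/2}\le\exp\Big(\sum_{l<l'}\langle b_l,b_{l'}\rangle^2\Big).
\]
The inequality uses $\operatorname{tr}B=0$, $\|B\|\le\frac12$, and $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$. Expand the fourth power of \eqref{eq:Ybar} with four independent roundings. Then apply H\"older's inequality to the six pairs, and use \eqref{eq:zeta} and \eqref{eq:short}. On $\mathcal S$ we obtain
\begin{equation}\label{eq:V}
\E^\circ[\bar Y^4\mid\mathcal H_1]\le\frac{16}{\eps^4}\,\E_{\beta,\beta'}\Big[1\{|V|\le8j\}\,e^{24nV^2/k^2}\Big],\qquad V=\langle\xi,\Pi_W\xi'\rangle,\quad j=|J| .
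\end{equation}

Now we use the centering. The coordinates of $\xi$ are independent, have mean zero, and lie in intervals of length one. So $\E_\beta e^{\langle v,\xi\rangle}\le e^{\|v\|^2/8}$ for all $v$. Applying this to $\xi$ and then to $\xi'$ gives
\[
\E_{\beta,\beta'}e^{\lambda V}\le(1-\lambda^2/16)^{-j/2}\le e^{\lambda^2j/16}\qquad(|\lambda|\le2).
\]
If $j=0$ then $V=0$. Otherwise the choice $\lambda=x/(4j)$ shows that $|V|\ge x$ has probability at most $2e^{-x^2/(5j)}$ for $0\le x\le8j$.

If $1\le j\le j_0$, then $24n/k^2\le1/(10j)$, and the expectation in \eqref{eq:V} is at most $3$. If $j_0<j\le\theta k$, it is at most $\exp(1536\,nj^2/k^2)\le e^{jt^2/20}$, because $n/k\le et^2$. For these $j$, \eqref{eq:D}, \eqref{eq:J} and Cauchy--Schwarz give $\P^\circ(|J|=j)\le2e^{-jt^2/6}$. Summing over $j$ yields $\E^\circ[1_{\mathcal S}\bar Y^4]\le C$. With \eqref{eq:four}, this proves \eqref{eq:far}.

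\paragraph{Step 4: the remaining pairs.}
We show that
\begin{equation}\label{eq:near}
\iint\E[L_uL_{u'}1_{\mathcal S^c}]\,du\,du'\le e^{-cn}.
\end{equation}
This is the step that needs $\log(e\kappa)>0$. Insert \eqref{eq:point}, and consider a pair $\beta,\beta'\in\mathcal B$ whose supports share $i$ indices. Put $y=X\beta$, $y'=X\beta'$ and $r=\langle\hat\beta,\hat\beta'\rangle$. By \eqref{eq:binary}, $|r|\le i/k+O(\eps)$. We need three estimates.
\begin{itemize}
\item A spherical cap of angular radius $\phi\le\pi/2$ has measure at most $\phi^{n-1}$. So for every $y$,
\[
L_*\int1\{y\in\mathcal C(u)\}\,du\le(e\kappa)^{-n/2}e^{O(\eps)n}.
\]
\item The pair contributes only on the event $\mathcal E$ that $\|X\hat\beta\|^2$ and $\|X\hat\beta'\|^2$ are both at most $(\kappa+O(\eps))n$. By Proposition \ref{prop:pair},
\[
\P(\mathcal E)\le\exp\big(-\tfrac n2(2-i/k)\cI(\kappa)+O(\eps)n\big).
\]
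\item For $j\ge0$ there are at most $e^k(p/k)^j$ subsets of $\{1,\dots,p\}$ of size at most $j$. There are $e^{O(k)}$ integer vectors of $\ell_1$ norm at most $2k$ on a given set of size at most $4k$. So the number of pairs with overlap $i$ is at most
\[
\exp\big(\tfrac n2(2-i/k)\kappa+O(\eps)n\big).
\]
\end{itemize}
Multiply these, using the first estimate twice and the identity $\kappa-\cI(\kappa)=\log(e\kappa)$. Even without the factor $1_{\mathcal S^c}$, the pairs with overlap $i$ contribute at most
\begin{equation}\label{eq:overlap}
\exp\Big(-\frac{ni}{2k}\log(e\kappa)+O(\eps)n\Big).
\end{equation}
For $i\ge\theta k/2$ this is exponentially small once $\eps$ is small. For $i<\theta k/2$ we have $|r|\le\theta$. We show that the restriction to $\mathcal S^c$ then improves \eqref{eq:overlap} by a factor $e^{-c_1n}$, with $c_1>0$ absolute. There are two cases.

\emph{Case $|\langle u,u'\rangle|>1/10$.} If $y\in\mathcal C(u)$ and $y'\in\mathcal C(u')$, then $|\langle\hat y,\hat y'\rangle|\ge0.09$. Condition on values of $\|y\|$ and $\|y'\|$ allowed by $\mathcal E$. With respect to two independent uniform directions, $(\hat y,\hat y')$ then has density proportional to $e^{b\langle\hat y,\hat y'\rangle}$, where
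\[
|b|=\frac{|r|}{1-r^2}\|X\hat\beta\|\,\|X\hat\beta'\|\le\theta n .
\]
The normalizing constant is at least one, by Jensen's inequality. So the conditional probability that $|\langle\hat y,\hat y'\rangle|\ge0.09$ is at most $2e^{\theta n-0.004n}$.

\emph{Case $|\langle u,u'\rangle|\le1/10$.} Fix $u,u'$ and condition on values $y\in\mathcal C(u)$ and $y'\in\mathcal C(u')$. We bound the conditional probability that $|J|>\theta k$. By \eqref{eq:binary}, all but $\theta k/2+8\eps k$ indices have $(\beta_j,\beta_j')$ equal to $(0,0)$, $(0,1)$ or $(1,0)$. So $J$ must contain $q=\lceil\theta k/9\rceil$ indices of one of these three types.

Columns of type $(0,0)$ are unaffected by the conditioning. Since $q\ge j_0$, \eqref{eq:J} bounds this possibility by $e^{-qt^2/3}$.

For type $(0,1)$, note that $\tilde X^\top u$ is conditionally Gaussian with covariance at most $I$. Its mean is $\sqrt{1-\eps^2}\,v$, where $v=b\beta+b'\beta'$ is determined by $\langle v,\beta\rangle=\langle u,y\rangle$ and $\langle v,\beta'\rangle=\langle u,y'\rangle$. We have $|\langle u,y\rangle|\le2tk$, $|\langle u,y'\rangle|\le0.11\,tk$ and $|r|\le\theta$, so $|b'|\le t/8$. Thus the sum of $q$ given coordinates of type $(0,1)$ has mean at most $qt/8$ and variance at most $q$. It reaches $qt$ with probability at most $e^{-qt^2/3}$. There are at most $4^k$ choices of these coordinates. Type $(1,0)$ is symmetric.

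The conditional probability is therefore at most $3\cdot4^ke^{-qt^2/3}\le e^{-\theta\kappa n/36}$. Summing over the $O(k)$ values of $i$ and taking $\eps$ small proves \eqref{eq:near}.

\paragraph{Step 5: the prior.}
Define $f(w)=L_{w/\|w\|}$ for $w\in\R^n\setminus\{0\}$, and put $Z=\int L_u\,du$. Let $\mathsf T_\varrho f(w)=\E f(\varrho w+\sqrt{1-\varrho^2}g)$ be the Ornstein--Uhlenbeck operator, and let $\|\cdot\|_{L^2}$ refer to the standard Gaussian measure. Then $\|\mathsf T_\varrho f\|_{L^2}^2$ is the average of $f(w)f(w')$ over a standard Gaussian pair with correlation $\varrho^2$. The density of this pair is at most $\big(\frac{1+\varrho^2}{1-\varrho^2}\big)^{n/2}$ times that of $\cN(0,(1+\varrho^2)I_{2n})$. So \eqref{eq:far} and \eqref{eq:near} give constants $\varrho_0>0$ and $C_1\ge1$ with
\[
\E Z^2\le\E\|\mathsf T_{\varrho_0}f\|_{L^2}^2\le C+\Big(\frac{1+\varrho_0^2}{1-\varrho_0^2}\Big)^{n/2}e^{-cn}\le C_1 .
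\]
By Step 2, $\E Z\ge1/2$. The Paley--Zygmund and Markov inequalities show that, with probability at least $1/(32C_1)$ over $(X,X')$,
\begin{equation}\label{eq:good}
Z\ge1/4\qquad\text{and}\qquad\|\mathsf T_{\varrho_0}f\|_{L^2}\le6C_1 .
\end{equation}

Fix such a pair $(X,X')$, and let $w$ have density $f/Z$ with respect to $\cN(0,I_n)$. Since $f$ is constant on rays, $\|w\|$ has the $\chi_n$ distribution. For $\varrho=\tau/\sqrt{1+\tau^2}$, the vector $(\tau w+g)/\sqrt{1+\tau^2}$ has density $\mathsf T_\varrho f/Z$. If $\varrho\le\varrho_0$, the Hermite expansion gives $\|\mathsf T_\varrho f-Z\|_{L^2}\le(\varrho/\varrho_0)\|\mathsf T_{\varrho_0}f\|_{L^2}$. Hence
\begin{equation}\label{eq:w}
d_{\mathrm{TV}}\big(\operatorname{Law}(\tau w+g),\ \cN(0,(1+\tau^2)I_n)\big)\le12C_1\tau/\varrho_0 .
\end{equation}
For $\varrho>\varrho_0$ this bound is trivial.

By \eqref{eq:point}, almost surely some $\beta^0\in\mathcal B$ has $X\beta^0\in\mathcal C(\hat w)$. Take the first one in a fixed order, and put $\beta=\|w\|\beta^0/\langle X\beta^0,\hat w\rangle$. This vector is $s$-sparse, and
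\[
\|\beta\|\le2\|w\|/\sqrt n,\qquad\|X\beta-w\|\le C\|w\|/\sqrt n .
\]
For any matrix $X_1$ we therefore have $\E\|X_1\beta-w\|\le C+2\|X_1-X\|$. Two Gaussians with identity covariance are at total variation distance at most the distance between their means. So replacing $w$ by $X_1\beta$ in \eqref{eq:w} costs at most $\tau(C+2\|X_1-X\|)$. Also $\E\big|\|X_1\beta\|-\sqrt n\big|\le1+C+2\|X_1-X\|$.

The matrices $X$ for which some $X'$ satisfies \eqref{eq:good} include a closed set of Gaussian measure at least $1/(64C_1)$. By Gaussian isoperimetry, a Gaussian matrix $X_1$ lies within Frobenius distance $C+x$ of this set with probability at least $1-e^{-x^2/2}$. For such an $X_1$, let $\pi_{X_1}$ be the law of the vector $\beta$ built from a nearest point of the set. This proves \eqref{eq:tv} and the bound on $\|X\beta\|$.

Finally, take $\tau=1/(2Cx)$ in \eqref{eq:tv}. A mixture of models with $s$-sparse signals and $\sigma^2=1$ is then within total variation $1/2$ of the model with zero signal and $\sigma^2=1+\tau^2$. For any value of $\widehat\sigma^2$, the two losses add up to at least $\tau^2/2$. Hence $R(X,s)\ge\tau^2/8=1/(32C^2x^2)$. \qed

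\end{document}
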